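\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Convergence and non-convergence of the multipliers in the two timescale recursion for the Lagrangian dual problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A theorem of Ramaswamy and Bhatnagar confines the accumulation points of the two timescale Lagrangian recursion to pairs made of a dual solution and a minimizer of the corresponding Lagrangian. We show that this set cannot be reduced under their assumptions. There are admissible step sizes and non-smooth convex problems with linear equality constraints for which, with Gaussian noise, almost surely every such pair is an accumulation point. We also locate the thresholds at which convergence of the multipliers to a single point can be guaranteed. For step sizes within constant factors of $n^{-\alpha}$ and $n^{-\beta}$, where $1/2<\alpha<\beta\le1$, it holds under the same assumptions if $3\beta-\alpha>2$, and it can fail if $3\beta-\alpha<2$. For non-increasing step sizes with ratio of order $(\log n)^{-\gamma}$ and faster step at least of order $1/n$, it holds if $\gamma>1$ and can fail if $0<\gamma<1$. The two critical cases are left open.
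\end{abstract}

\section{Introduction}
The o.d.e.\ method of Ljung \cite{Ljung} and Bena\"im \cite{Benaim} describes a stochastic approximation algorithm by a set that contains its accumulation points. Bena\"im, Hofbauer and Sorin \cite{BHS} carried the method over to set-valued mean fields, and Borkar \cite{Borkar97} to two timescales. The two extensions were combined by Perkins and Leslie \cite{PL}, and then under weaker assumptions by Ramaswamy and Bhatnagar \cite{RB}.

The application treated in \cite{RB} is the Lagrangian dual problem. For the minimization of a convex function $f$ subject to $Ax=c$, the algorithm is
\begin{equation}\label{rec}
\begin{split}
x_{n+1}&=x_n-a(n)\left[g_n+A^T\mu_n+M^1_{n+1}\right],\qquad g_n\in\partial f(x_n),\\
\mu_{n+1}&=\mu_n+b(n)\left[Ax_n-c+M^2_{n+1}\right],
\end{split}
\end{equation}
where $\epsilon(n):=b(n)/a(n)\to0$. Let $\cD$ be the set of dual solutions and $\lambda(\mu)$ the minimum set of the Lagrangian at $\mu$. By the main theorem of \cite{RB}, the set $\Omega$ of accumulation points of $(x_n,\mu_n)$ almost surely satisfies
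\begin{equation}\label{incl}
\Omega\subseteq\cA:=\{(x,\mu)\mid \mu\in\cD,\ x\in\lambda(\mu)\}.
\end{equation}

One expects more than this of the multipliers. The slower mean dynamics is the supergradient flow of the dual function, and each of its solutions converges to a single point. So does the stochastic supergradient method obtained by replacing $x_n$ with an exact minimizer. We ask whether $\mu_n$ must converge as well.

Later work has added Markov noise \cite{YB}, averaging over invariant measures \cite{Borkar24} and hybrid dynamics \cite{CT} to the framework. Limit set theorems do not answer our question, since $\cD$ is a connected set of equilibria and hence internally chain transitive. Chandak \cite{Chandak} allows a continuum of slow equilibria, but requires a contractive faster timescale, so that $\lambda(\mu)$ is a point.

We prove the following under the assumptions of \cite{RB}, which are restated in Section~\ref{sec:ass}. The multipliers converge if $\epsilon(n)$ has bounded variation, or if it decays fast enough (Theorem~\ref{thm:conv}). In general they do not, and \emph{(\ref{incl}) can be an equality, with $\cD$ a copy of any prescribed compact convex set} (Theorem~\ref{thm:main}). This happens almost surely, from every initial point, with Gaussian noise. The step sizes in this theorem are constant on long epochs, and their ratio $\epsilon_j$ on epoch $j$ changes by a definite, bounded factor between epochs. The epoch lengths need no tuning: they are drawn at random. For such schedules $\sum_j\epsilon_j<\infty$ gives convergence for every problem, whereas $j\epsilon_j\to\infty$ gives equality in (\ref{incl}) for some problem.

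In Section~\ref{sec:app} we deduce the thresholds stated in the abstract. In particular, exact powers $n^{-\alpha}$ and $n^{-\beta}$ always give convergent multipliers, but when $3\beta-\alpha<2$ an arbitrarily small asymptotic relative error in the step sizes can destroy convergence. To our knowledge the non-convergence and both thresholds are new.

The example relies on the minimum sets not being singletons. Inside such a set the recursion is an undamped oscillator. Each change of the ratio feeds it energy on average, so the faster iterate keeps overshooting the minimum set. The overshoots tend to zero, but their total effect on the multipliers is infinite.

Several ideas are borrowed. Theorem~\ref{thm:conv} combines the quasi-Fej\'er argument for approximate subgradient methods (see \cite{Kiwiel}) with a block estimate of the kind used by Lin, Jin and Jordan \cite{LJJ}. Growth under kicks at random phases goes back to Furstenberg \cite{Furstenberg}. Selection of a minimizer by a vanishing, non-integrable term is familiar from Tikhonov regularization, where bounded variation of the parameter also plays a role \cite{CPS}. Baelde \cite{Baelde} studies parametric resonance of primal-dual learning in a non-stationary environment; our problem does not vary with time. For failures of pointwise convergence in other algorithms, see Bolte and Pauwels \cite{BP} and Moon \cite{Moon}.

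\section{Preliminaries and assumptions}
\subsection{Definitions and notations}
Let $f:\R^d\to\R$ be convex, $A$ a $k\times d$ matrix and $c\in\R^k$. Put
\[
\cL(x,\mu)=f(x)+\langle\mu,Ax-c\rangle,\qquad H(\mu)=\inf_x\cL(x,\mu),
\]
so that $\lambda(\mu)=\arg\min\cL(\cdot,\mu)$ and $\cD=\arg\max H$. As in \cite{RB}, the multipliers in (\ref{rec}) are not projected, which corresponds to equality constraints. We write $t_+=\max(t,0)$ and $\log^+t=(\log t)_+$. The notation $s_n\asymp t_n$ means that $s_n/t_n$ is eventually bounded away from $0$ and $\infty$. The letter $C$ denotes a constant that may change from line to line.

We use the following form of the Robbins--Siegmund theorem \cite{RS}. If $V_n$ and $U_n$ are non-negative and adapted, $E[V_{n+1}\mid\cF_n]\le V_n+U_n$ and $\sum_nU_n<\infty$ a.s., then $V_n$ converges a.s.

\subsection{Assumptions}\label{sec:ass}
\begin{itemize}
\item[(B1)] For some $K$, every $g\in\partial f(x)$ satisfies $\|g\|\le K(1+\|x\|)$, and $\lambda(\mu)$ is a non-empty subset of $\{x\mid\|x\|\le K(1+\|\mu\|)\}$ for every $\mu$. The set $\cD$ is non-empty and compact.
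\item[(B2)] $a(n),b(n)\in(0,1]$ are deterministic, $\sum_nb(n)=\infty$, $\sum_na(n)^2<\infty$ and $\epsilon(n)\to0$.
\item[(B3)] $x_n,\mu_n,g_n$ are adapted to a filtration $\{\cF_n\}$. The $M^i_n$ are square integrable martingale differences with $E[\|M^i_{n+1}\|^2\mid\cF_n]\le K\Theta_n$, where $\Theta_n=1+\|x_n\|^2+\|\mu_n\|^2$.
\item[(B4)] $\sup_n(\|x_n\|+\|\mu_n\|)<\infty$ a.s.
\end{itemize}

These give (A1)--(A6) of \cite{RB} for the recursion (\ref{rec}). Indeed, both mean fields are Marchaud maps and $\lambda$ has a closed graph. By Danskin's theorem the slower mean field $A\lambda(\mu)-c$ is the superdifferential of $H$. Finally, a non-empty compact minimum set of a convex function is Lyapunov stable and globally attracting for its subgradient flow. Thus \cite[Theorem 3]{RB} reads as follows.

\medskip
\noindent\textbf{Theorem A} (Ramaswamy and Bhatnagar)\textbf{.} \emph{Under (B1)--(B4), $\Omega\subseteq\cA$ almost surely.}
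\medskip

If $f$ is differentiable, then $\cD$ is affine and compact, hence a point. Our question therefore arises only for set-valued mean fields.

We next describe the step sizes of the example. Let $a_j,b_j\in(0,1]$ and integers $L_j\ge2$ be given for $j\ge1$, and put $\epsilon_j=b_j/a_j$. Let $\ell_j=L_j+G_j$, where the $G_j$ are independent geometric variables on $\{1,2,\dots\}$ with means $L_j$. Set $N_1=0$ and $N_{j+1}=N_j+\ell_j$. \emph{Epoch} $j$ consists of the indices $N_j\le n<N_{j+1}$, and on it $a(n)=a_j$ and $b(n)=b_j$. We assume:
\begin{itemize}
\item[(E1)] $\sum_jL_ja_j^2<\infty$, $\sum_jL_jb_j=\infty$ and $\epsilon_j\to0$.
\item[(E2)] $L_j\sqrt{a_jb_j}\to\infty$.
\item[(E3)] $|\log(\epsilon_{j+1}/\epsilon_j)|\asymp1$.
\end{itemize}
By (E1), almost every realization of the lengths satisfies (B2). Under (E3), $\epsilon(n)$ has bounded variation if and only if $\sum_j\epsilon_j<\infty$.

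\section{Proof of convergence}
Let $\bar\epsilon(n)=\sup_{l\ge n}\epsilon(l)$. We consider two conditions:
\[
\text{(C1)}\quad\sum_n|\epsilon(n+1)-\epsilon(n)|<\infty,\qquad\qquad
\text{(C2)}\quad\sum_na(n)\bar\epsilon(n)^{3/2}<\infty.
\]
The second controls the gap $\Gamma_n=\cL(x_n,\mu_n)-H(\mu_n)\ge0$.

\begin{lemma}\label{lem:gap}
Under (B1)--(B4) and (C2), $\sum_nb(n)\Gamma_n<\infty$ almost surely.
\end{lemma}
\begin{proof}
Fix $R$, and let $\mathbf 1_n$ be the indicator of the event that $\|x_l\|+\|\mu_l\|\le R$ for all $l\le n$. Constants may depend on $R$. The series $\sum a(n)\bar\epsilon(n)^{1/2}$ has bounded terms, and it diverges because $\sum b(n)=\infty$. Split the indices into consecutive blocks $I_q=[n_q,n_{q+1})$ on each of which its sum lies in $[1,C]$. Then
\begin{equation}\label{blocks}
\sum_{n\in I_q}b(n)\le\sum_{n\in I_q}a(n)\bar\epsilon(n)\le C\bar\epsilon(n_q)^{1/2},\qquad
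\bar\epsilon(n_{q+1})\le\sum_{n\in I_q}a(n)\bar\epsilon(n)^{3/2}.
\end{equation}
Fix $q$ and let $p$ be the element of least norm in $\lambda(\mu_{n_q})$. The function $\cL(p,\cdot)-H$ vanishes at $\mu_{n_q}$, and $H$ is locally Lipschitz. Hence, for $n\in I_q$,
\[
E[\mathbf 1_n(\cL(p,\mu_n)-H(\mu_n))]\le CE[\mathbf 1_n\|\mu_n-\mu_{n_q}\|]\le C\bar\epsilon(n_q)^{1/2}.
\]
Put $D_n=E[\mathbf 1_n\|x_n-p\|^2]$. Expand $\|x_{n+1}-p\|^2$, and use the subgradient inequality and $\mathbf 1_{n+1}\le\mathbf 1_n$, to get
\[
2a(n)E[\mathbf 1_n\Gamma_n]\le D_n-D_{n+1}+Ca(n)\bar\epsilon(n_q)^{1/2}+Ca(n)^2 .
\]
Multiply by the non-increasing sequence $\bar\epsilon(n)$ and sum over $I_q$. Since $\Gamma_n\ge0$ and $D_{n_q}\le C$,
\[
\sum_{n\in I_q}b(n)E[\mathbf 1_n\Gamma_n]\le C\bar\epsilon(n_q)+C\sum_{n\in I_q}a(n)^2 .
\]
The right side is summable in $q$ by (\ref{blocks}) and (C2). Now let $R\to\infty$ and use (B4).
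\end{proof}

\begin{theorem}\label{thm:conv}
Assume (B1)--(B4) and one of (C1), (C2). Then $\mu_n$ converges almost surely to a random point of $\cD$.
\end{theorem}
\begin{proof}
It suffices to show that $\|\mu_n-\mu^*\|$ converges a.s.\ for each fixed $\mu^*\in\cD$. By separability this then holds a.s.\ for all $\mu^*\in\cD$ at once, and Theorem~A lets us take for $\mu^*$ an accumulation point of $\mu_n$.

Assume (C2). Since $\cL(x_n,\mu^*)\ge H(\mu^*)\ge H(\mu_n)$, we have $\langle Ax_n-c,\mu_n-\mu^*\rangle\le\Gamma_n$. Therefore
\[
E[\|\mu_{n+1}-\mu^*\|^2\mid\cF_n]\le\|\mu_n-\mu^*\|^2+2b(n)\Gamma_n+Cb(n)^2\Theta_n ,
\]
and Lemma~\ref{lem:gap} and the Robbins--Siegmund theorem apply.

Assume (C1). As $0\in A\lambda(\mu^*)-c$, there is an $x^*$ with $Ax^*=c$ and $-A^T\mu^*\in\partial f(x^*)$. For $V_n=\|\mu_n-\mu^*\|^2+\epsilon(n)\|x_n-x^*\|^2$ we find
\begin{align*}
E[V_{n+1}\mid\cF_n]\le V_n&-2b(n)\langle g_n+A^T\mu^*,x_n-x^*\rangle\\
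&+C\left(a(n)^2+|\epsilon(n+1)-\epsilon(n)|\right)\Theta_n .
\end{align*}
The inner product is non-negative because $\partial f$ is monotone. So $V_n$ converges a.s., and its second term tends to zero.
\end{proof}

\section{Proof of non-convergence}
Throughout this section (E1)--(E3) hold and $j\epsilon_j\to\infty$. We fix $k\ge2$ and a non-empty compact convex set $Y\subset\R^{k-1}$. We take $d=k$, $A=I$ and $c=0$, and write $x=(z,w)$ and $\mu=(\nu,y)$ with $z,\nu\in\R$. The vectors $M^i_n$ are independent standard Gaussian vectors, independent of the epoch lengths. The initial point is any fixed point of $\R^{2k}$, and $g_n$ is given by any Borel selection of $\partial f$. Put
\[
\sigma_j=\sqrt{\epsilon_j},\quad h_j=\sqrt{a_jb_j}=a_j\sigma_j=\frac{b_j}{\sigma_j},\quad
\rho_j=\frac{\sigma_j}{\sigma_{j+1}},\quad\Lambda=\sup_j\max(\rho_j,\rho_j^{-1})<\infty.
\]

We build $f$ from thin layers that accumulate at $|z|=1$. The $m$-th layer will pull $y_n$ towards a target $v_m\in Y$. Choose the targets so that every point of $Y$ is a subsequential limit of $\{v_m\}$.

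Let $e_m=4^{-m}$, $\kappa_0=1$ and $J_0'=1$. For $m\ge1$, first choose $J_m>J_{m-1}'+1$ so large that, for all $j\ge J_m-1$,
\begin{equation}\label{choice1}
\sum_{l\ge j}L_la_l^2\le e_m^4,\qquad\sigma_j\le\frac{\kappa_{m-1}}{2m},\qquad\sigma_j\sum_{l\le J_{m-1}'}L_lb_l\le1 .
\end{equation}
Since $\epsilon_j\to0$ and $j\epsilon_j\to\infty$, we have $J\min_{j\le J}\epsilon_j\to\infty$. So we can next choose $J_m'\ge mJ_m$ such that
\begin{equation}\label{choice2}
J_m'\tau_m^2e_m\ge m^4,\qquad\text{where }\tau_m=\min_{j\le J_m'}\sigma_j .
\end{equation}
Set $\kappa_m=\tau_m/m$. By (\ref{choice1}),
\begin{equation}\label{choice3}
\kappa_m\le\kappa_{m-1}/2,\qquad\kappa_{m+1}\sum_{l\le J_m'}L_lb_l\le1 .
\end{equation}
\emph{Stage} $m$ is the union of the epochs $J_m,\dots,J_m'$.

With $D=1+\operatorname{diam}Y$ and $\Psi_m(z)=\kappa_m(|z|-1-2e_m)_+$, define
\begin{align*}
\Phi(z,u)&=\tfrac12(|z|-2)_+^2+\sum_{m\ge1}\left[\kappa_m(|z|-1-e_m)_++\Psi_m(z)\Big(1-\frac{\|u-v_m\|}{D}\Big)\right],\\
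f(z,w)&=\tfrac12\|w\|^2+\max_{u\in Y}\left\{\Phi(z,u)-\langle u,w\rangle\right\}.
\end{align*}
On $\R\times Y$ the function $\Phi$ is continuous, convex in $z$ and concave in $u$. Thus $f$ is convex, and the maximizers $u$ form a convex set. The subdifferential of such a maximum is the convex hull of the subdifferentials of the active functions \cite[Section VI.4.4]{HUL}. Hence every element of $\partial f(z,w)$ has the form $(F,w-u)$, where $u$ is a maximizer and, for every $m\ge2$,
\begin{equation}\label{force}
\begin{gathered}
Fz\ge0,\qquad F=0\ \text{ if }|z|<1,\\
|F|\le4\kappa_m\ \text{ if }|z|<1+4e_m,\qquad|F|\ge\kappa_{m-1}\ \text{ if }|z|>1+4e_m .
\end{gathered}
\end{equation}
Write $M^1_n=(\xi_n,\chi_n)$ and $M^2_n=(\xi_n',\chi_n')$. In epoch $j$ the recursion is
\begin{align}
z_{n+1}&=z_n-a_j(F_n+\nu_n+\xi_{n+1}),&\nu_{n+1}&=\nu_n+b_j(z_n+\xi_{n+1}'),\label{zrec}\\
w_{n+1}&=w_n-a_j(w_n-u_n+y_n+\chi_{n+1}),&y_{n+1}&=y_n+b_j(w_n+\chi_{n+1}').\label{wrec}
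\end{align}

\begin{lemma}\label{lem:basic}
The problem satisfies (B1), with $\cD=\{0\}\times Y$ and $\lambda(\mu)=[-1,1]\times\{0\}$ for $\mu\in\cD$. Almost surely the iterates are bounded, $\Omega\subseteq\cA$, and
\begin{equation}\label{limits}
\limsup_n|z_n|\le1,\qquad z_{n+1}-z_n\to0,\qquad w_n\to0,\qquad\nu_n\to0 .
\end{equation}
\end{lemma}
\begin{proof}
The function $f-\frac12\|\cdot\|^2$ is Lipschitz, so $\|g-x\|\le C$ for $g\in\partial f(x)$. This gives the conditions on $\partial f$ and $\lambda$ in (B1). Further, $\cD=-\partial f(0)=\{0\}\times Y$. For $y\in Y$ we have $f(z,w)+\langle y,w\rangle\ge\Phi(z,y)+\frac12\|w\|^2$. The left side vanishes on $[-1,1]\times\{0\}$ and the right side is positive elsewhere. This identifies $\lambda(0,y)$.

Condition on the epoch lengths. The series $\sum a(n)M^i_{n+1}$ and $\sum b(n)M^i_{n+1}$ converge a.s. Put
\[
x_n'=x_n+\sum_{l<n}a(l)M^1_{l+1},\qquad\mu_n'=\mu_n-\sum_{l<n}b(l)M^2_{l+1},\qquad s_n=x_n'+\mu_n' .
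\]
With a constant $C$ depending on the sample path,
\begin{align*}
\|\mu_{n+1}'\|&\le(1-b(n))\|\mu_n'\|+b(n)(\|s_n\|+C),\\
\|s_{n+1}\|&\le(1-a(n))\|s_n\|+a(n)\left[C+\epsilon(n)(\|s_n\|+\|\mu_n'\|+C)\right].
\end{align*}
Once $\epsilon(n)\le1/8$, the set $\{\|s\|\le R,\ \|\mu'\|\le2R\}$ is invariant for every $R\ge2C$. So the iterates are bounded. Theorem~A and (\ref{zrec}) give the remaining claims.
\end{proof}

We shall use the following deterministic observation three times.

\begin{lemma}\label{lem:barrier}
Let $I$ be an interval of indices on which $|z_{n+1}-z_n|\le e/2$, and suppose that the sum of $a(n)\xi_{n+1}$ over any subinterval has modulus at most $e/2$. Suppose that $F_n+\nu_n\ge0$ for all $n\in I$ with $z_n>B$. Then, after the first $n\in I$ with $z_n\le B$, we have $z_n\le B+e$ on $I$. The same holds for $(-z_n,-F_n,-\nu_n)$.
\end{lemma}
\begin{proof}
Consider the most recent visit to $(-\infty,B]$. The next step adds at most $e/2$. From then on only the noise can increase $z_n$, and it adds at most $e/2$.
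\end{proof}

\subsection{Oscillation in the faster timescale}
For $N_j\le n\le N_{j+1}$ put $\zeta^j_n=z_n+\ii\nu_n/\sigma_j\in\mathbb C$. Then (\ref{zrec}) becomes
\begin{equation}\label{zeta}
\zeta^j_{n+1}=(1+\ii h_j)\zeta^j_n-a_jF_n-a_j\xi_{n+1}+\ii h_j\xi_{n+1}' .
\end{equation}
At a change of epoch, $\zeta^{j+1}_{N_{j+1}}=P_j\zeta^j_{N_{j+1}}$, where $P_j\zeta=\re\zeta+\ii\rho_j\im\zeta$. Let $r_j=|\zeta^j_{N_j}|$ be the amplitude at the start of epoch $j$.

Let $\eta^j_n$ solve (\ref{zeta}) with $F_n$ replaced by $0$ and $\eta^j_{N_j}=0$. Given the lengths, $(1+\ii h_j)^{N_j-n}\eta^j_n$ is a martingale with second moment at most $\ell_j(a_j^2+h_j^2)$. These bounds are a.s.\ summable in $j$. By Doob's inequality, almost surely
\begin{equation}\label{small}
\ell_jh_j^2\to0,\qquad\max_{N_j\le n\le N_{j+1}}|\eta^j_n|\to0 .
\end{equation}

We compare (\ref{zeta}) with the motion $S_t(\zeta)$, $t\ge0$, of an oscillator between two rigid walls. First project $\zeta$ onto the strip $|\re\zeta|\le1$, and let $r$ be the modulus of the projection. If $r\le1$, the point rotates counterclockwise about $0$ at unit angular speed for ever. If $r>1$, it rotates in this way until it reaches one of the points $\pm(1-\ii\sqrt{r^2-1})$. It then \emph{slides} vertically at unit speed to $\pm1$, and afterwards rotates on the unit circle. In both cases there is a Borel function $\theta$ such that
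\begin{equation}\label{late}
S_t(\zeta)=\min(1,|\zeta|)\,e^{\ii(t+\theta(\zeta))}\qquad\text{for }t\ge\pi+|\zeta| .
\end{equation}

\begin{lemma}\label{lem:wall}
Almost surely, for every $R\ge1$,
\[
\zeta^j_n-S_{(n-n_0)h_j}(\zeta^j_{n_0})\to0\qquad\text{as }j\to\infty,
\]
uniformly over $N_j\le n_0\le n\le N_{j+1}$ with $|\zeta^j_{n_0}|\le R$.
\end{lemma}
\begin{proof}
All $o(1)$ terms below are uniform over the epoch. Put $\tilde\zeta_n=\zeta^j_n-\eta^j_n$ and $p_n=a_jF_n$, so that $\tilde\zeta_{n+1}+p_n=(1+\ii h_j)\tilde\zeta_n$. By (\ref{limits}) and (\ref{small}), $\re\tilde\zeta_{n+1}=z_n+o(1)$. By (\ref{force}), $p_nz_n\ge|p_n|$. Taking squared moduli gives, for large $j$,
\[
|\tilde\zeta_{n+1}|^2+|p_n|\le(1+h_j^2)|\tilde\zeta_n|^2 .
\]
Hence $|\tilde\zeta_n|$ and $\sum_{n_0\le l<n}|p_l|$ are bounded in terms of $R$.

The rigid motion from $\zeta^j_{n_0}$ is $R$-Lipschitz in $t$ and satisfies $\dot S=\ii S-\bar F$. Here $\bar F=-\im S$ during the slide and $\bar F=0$ otherwise. During the slide $\bar F$ has the sign of $\re S=\pm1$, and $\int|\bar F|\le R^2$. Let $\bar\zeta_n=S_{(n-n_0)h_j}(\zeta^j_{n_0})$, and let $\bar p_n$ be the integral of $\bar F$ over the corresponding time step. Then $\bar\zeta_{n+1}+\bar p_n=(1+\ii h_j)\bar\zeta_n+O(h_j^2)$. For $\Delta_n=\tilde\zeta_n-\bar\zeta_n$ we get
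\[
|\Delta_{n+1}|^2+2(p_n-\bar p_n)\re\Delta_{n+1}\le|\Delta_n|^2+O(h_j^2).
\]
Since $|\re\bar\zeta_{n+1}|\le1$, we have $p_n\re\Delta_{n+1}\ge-o(1)|p_n|$. Since $\bar p_n\re\bar\zeta_{n+1}\ge(1-Rh_j)|\bar p_n|$ and $|z_n|\le1+o(1)$, we also have $-\bar p_n\re\Delta_{n+1}\ge-o(1)|\bar p_n|$. Sum over $n$, and use $\Delta_{n_0}=o(1)$ and (\ref{small}).
\end{proof}

\begin{lemma}\label{lem:amp}
Almost surely $r_j\le3\Lambda$ for all large $j$.
\end{lemma}
\begin{proof}
We first show that $|\nu_n|\le\sigma_j$ for infinitely many $n$, where $j$ is the epoch of $n$. Suppose not. As $\nu_{n+1}-\nu_n=o(\sigma_j)$, the sign of $\nu_n$ is eventually constant, say $\nu_n>\sigma_j$. Whenever $z_n>-1$ we then have $z_{n+1}\le z_n-h_j-a_j\xi_{n+1}$. Since $\sum_j\ell_jh_j=\infty$, it follows that $z_n\le-1$ infinitely often, and Lemma~\ref{lem:barrier} gives $\limsup z_n\le-1$. But then (\ref{zrec}) gives $\nu_n\to-\infty$, a contradiction.

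So $|\zeta^j_n|\le2$ at arbitrarily late times, and by Lemma~\ref{lem:wall} the following epoch starts with $r_{j+1}\le3\Lambda$. If $r_j\le3\Lambda$ and $j$ is large, then (E2), (\ref{late}) and Lemma~\ref{lem:wall} give $|\zeta^j_{N_{j+1}}|\le2$. Thus $r_{j+1}\le3\Lambda$ again.
\end{proof}

The next lemma shows that the changes of epoch keep driving the oscillator into the walls.

\begin{lemma}\label{lem:impact}
There is a $\delta_0>0$ such that, almost surely, $\{j\mid r_j\ge1+\delta_0\}$ has lower density at least $\delta_0$.
\end{lemma}
\begin{proof}
Let $\cG_j$ be generated by the lengths and the noise of the epochs before $j$, and put $\vartheta_j=\arctan h_j$. For $\cG_j$-measurable angles $\theta_j$, to be chosen below, let
\[
X_j=\log\left|P_je^{\ii(\theta_j+\ell_j\vartheta_j)}\right|,\qquad\text{so that }|X_j|\le\log\Lambda .
\]
For each integer $l\ne0$, (E2) gives $|Ee^{\ii l\ell_j\vartheta_j}|\le((L_j-1)|\sin l\vartheta_j|)^{-1}\to0$. Hence $\ell_j\vartheta_j$ is asymptotically uniform modulo $2\pi$. The functions $\phi\mapsto\log|P_je^{\ii(\theta+\phi)}|$ are bounded and equicontinuous, uniformly in $j$ and $\theta$. By Jensen's formula their mean over a period is $\log\frac{1+\rho_j}2$. Therefore
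\[
E[X_j\mid\cG_j]=\log\tfrac{1+\rho_j}{2}+o(1)=\log\cosh\left(\tfrac12\log\rho_j\right)+\tfrac12\log\rho_j+o(1).
\]
The sum $\sum_{j<J}\log\rho_j=\log(\sigma_1/\sigma_J)$ is eventually positive. By (E3) and the strong law for martingale differences, almost surely
\begin{equation}\label{gain}
\liminf_J\frac1J\sum_{j<J}X_j\ge\gamma_0:=\liminf_j\log\cosh\left(\tfrac12\log\rho_j\right)>0 .
\end{equation}

Fix an integer $Q\ge4/\gamma_0$ and put $j_q=qQ+1$. Group $q$ consists of the epochs $j_q\le j<j_{q+1}$. Call it \emph{low} if $r_{j_q}\le\Lambda^{-Q}/4$ and \emph{high} otherwise. Because of the Gaussian noise, $r_j>0$ a.s.\ for all $j\ge2$.

In a high group take $\theta_j=\theta(\zeta^j_{N_j})$ and $Z_q=0$. Since $\ell_j(h_j-\vartheta_j)\to0$, Lemmas~\ref{lem:wall} and~\ref{lem:amp} and (\ref{late}) give $r_{j+1}=\min(1,r_j)e^{X_j}+o(1)$. So $r_j$ is bounded below on late high groups, and there
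\begin{equation}\label{high}
\log r_{j+1}-\log r_j=X_j-\log^+r_j+o(1).
\end{equation}

In a low group, run (\ref{zeta}) with $F_n$ replaced by $0$, starting from $\zeta^{j_q}_{N_{j_q}}$ and applying $P_j$ after each epoch. By (\ref{small}), for large $q$ this linear solution has modulus below $1$ throughout the group, so it coincides with the true solution. Its final value is $\zeta^\circ_q+\mathcal N_q$. Here $\zeta_q^\circ$ is the value without noise, and $\mathcal N_q$ is centered Gaussian given $\cG_{j_q}$ and the lengths. Let $\theta_j$ be the argument of the noiseless solution at the start of epoch $j$, and let $Z_q=\log^+(|\zeta_q^\circ|/|\zeta_q^\circ+\mathcal N_q|)$. As $|1+\ii h_j|\ge1$, for large $q$ we have
\begin{equation}\label{low}
\log r_{j_{q+1}}-\log r_{j_q}\ge\sum_{j_q\le j<j_{q+1}}X_j-Z_q .
\end{equation}
Projecting on the direction of $\zeta_q^\circ$ gives $|\zeta_q^\circ+\mathcal N_q|/|\zeta_q^\circ|\ge|1+\mathcal N|$, where $\mathcal N$ is conditionally a centered real Gaussian. Whatever its variance, its density is at most $1/2$ outside $(-\frac12,\frac12)$. Hence $P(Z_q>t\mid\cG_{j_q})\le2e^{-t}$ for $t\ge0$, and the strong law gives $\limsup_T\frac1T\sum_{1\le q\le T}Z_q\le2$ a.s.

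Add (\ref{high}) and (\ref{low}) over all late groups. Since $\log r_j$ is bounded above, (\ref{gain}) yields
\[
\liminf_J\frac1J\sum_{j<J}\log^+r_j\ge\gamma_0-\frac2Q\ge\frac{\gamma_0}2 .
\]
By Lemma~\ref{lem:amp}, $\log r_j\ge\gamma_0/4$ on a set of lower density at least $\gamma_0/(4\log(3\Lambda))$.
\end{proof}

We call $j$ an \emph{impact epoch} if $r_j\ge1+\delta_0$. Put $\delta_1=\sqrt{\delta_0}/4$, and let $W_j$ be the set of indices $n$ with $0\le(n-N_j)h_j\le3\pi+3\Lambda$. By (E2), $W_j$ lies in epoch $j$ when $j$ is large. We now show that in stage $m$ the impacts reach the layer $\Psi_m$ but none of $\Psi_1,\dots,\Psi_{m-1}$.

\begin{lemma}\label{lem:layer}
Almost surely, for all large $m$:
\begin{itemize}
\item[(i)] $|z_n|\le1+5e_m$ throughout stage $m$;
\item[(ii)] for each impact epoch $j$ of stage $m$ there is an interval $I_j\subseteq W_j$ with $|I_j|h_j\ge\delta_1/2$ on which $|z_n|\ge1+3e_m$.
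\end{itemize}
\end{lemma}
\begin{proof}
By (\ref{choice1}) and Kolmogorov's inequality, the partial sums of $a(n)\xi_{n+1}$ started at $N_{J_m-1}$ exceed $e_m/8$ in modulus with probability $O(e_m^2)$. Also $a(n)\le e_m^2$ for these $n$, and the iterates are bounded. By the Borel--Cantelli lemma, for large $m$ the two smallness hypotheses of Lemma~\ref{lem:barrier} hold with $e=e_m$ from time $N_{J_m-1}$ onwards.

(i) For $n$ in an epoch $j\ge J_m-1$ and $m$ large, Lemmas~\ref{lem:wall} and~\ref{lem:amp} and (\ref{choice1}) give $|\nu_n|\le4\Lambda\sigma_j\le\kappa_{m-1}$. By (\ref{force}), $(F_n+\nu_n)z_n\ge0$ whenever $|z_n|>1+4e_m$. By Lemma~\ref{lem:wall}, $|z_n|\le1$ at some time in epoch $J_m-1$. Apply both versions of Lemma~\ref{lem:barrier} with $B=1+4e_m$.

(ii) In a late impact epoch the projection of $\zeta^j_{N_j}$ onto the strip has modulus at least $1+\delta_0/2$. So the rigid motion slides for a time at least $4\delta_1$. By symmetry suppose that it slides along $\re S=1$. Consider the indices corresponding to the first $2\delta_1$ time units of the slide, during which $\im S\le-2\delta_1$. By Lemma~\ref{lem:wall}, $z_n=1+o(1)$ and $\nu_n\le-\delta_1\sigma_j$ at these indices. If moreover $z_n<1+4e_m$, then $F_n\le4\kappa_m\le4\sigma_j/m$, so for large $m$
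\[
-a_j(F_n+\nu_n)\ge\delta_1h_j/2 .
\]
If $z_n$ stayed below $1+4e_m$ during the first half of these indices, it would gain at least $\delta_1^2/2-o(1)$. This contradicts $z_n=1+o(1)$. So $z_n$ reaches $1+4e_m$, and by Lemma~\ref{lem:barrier} it is at least $1+3e_m$ on the second half. Take this half as $I_j$.
\end{proof}

\subsection{Drift in the slower timescale}

\begin{lemma}\label{lem:pull}
Almost surely, for all large $m$,
\[
\sum_{n\text{ in stage }m}b(n)\Psi_m(z_n)\|u_n-v_m\|\le m^2 .
\]
\end{lemma}
\begin{proof}
Here we do not condition on the lengths. Let $\mathcal H_n$ be generated by the noise up to time $n$ and the epoch labels of $0,\dots,n$. If $n$ is in epoch $j$, then given $\mathcal H_n$ and the next noise terms, a new epoch starts at $n+1$ with probability at most $1/L_j$.

Fix $R$. Let $T_m$ be the first $n\ge N_{J_m}$ such that $n=N_{J_m'+1}$, or $\|x_n\|+\|\mu_n\|>R$, or $|z_n|>1+5e_m$. Constants may depend on $R$ but not on $m$. Put $V_n=\|y_n-v_m\|^2+\epsilon(n)\|w_n\|^2$. For $N_{J_m}\le n<T_m$ in epoch $j$, (\ref{wrec}) gives
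\begin{align*}
E[V_{n+1}\mid\mathcal H_n]\le V_n&+2b_j\langle w_n,u_n-v_m\rangle-2b_j\|w_n\|^2+Ca_j^2\\
&+\frac{\Lambda^2\epsilon_j}{L_j}\left(2\|w_n\|^2+Ca_j^2\right).
\end{align*}
The last term accounts for a change of epoch. By (E2), $L_ja_j\to\infty$, so $\Lambda^2\epsilon_j/L_j\le b_j$ for large $m$. The two terms in $\|w_n\|^2$ may then be dropped.

Since $u_n$ is a maximizer in the definition of $f$,
\[
\langle w_n,u_n-v_m\rangle\le\Phi(z_n,u_n)-\Phi(z_n,v_m)\le-\frac1D\Psi_m(z_n)\|u_n-v_m\|+\sum_{l\ne m}\Psi_l(z_n).
\]
As $|z_n|\le1+5e_m$, the terms with $l<m$ vanish, and for $m\ge2$ those with $l>m$ add up to at most $2\kappa_{m+1}$. By (\ref{choice3}), the expected sum of $b(n)\kappa_{m+1}$ over the stage is at most $2$. By (E1), $E\sum_na(n)^2<\infty$. Finally, $V_{N_{J_m}}\le C$ when $T_m>N_{J_m}$. Summing up to $T_m$ therefore gives
\[
EU_m\le C,\qquad\text{where }U_m=\sum_{N_{J_m}\le n<T_m}b(n)\Psi_m(z_n)\|u_n-v_m\| ,
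\]
for all large $m$. Hence $\sum_mU_m/m^2<\infty$ a.s., simultaneously for all integers $R$. Take $R$ above the supremum of $\|x_n\|+\|\mu_n\|$. By Lemma~\ref{lem:layer}(i), $T_m$ is then the end of the stage for all large $m$.
\end{proof}

\subsection{Main result}

\begin{theorem}\label{thm:main}
Let $(a_j,b_j,L_j)$ satisfy (E1)--(E3) and $j\epsilon_j\to\infty$. Let $k\ge2$ and let $Y\subset\R^{k-1}$ be non-empty, compact and convex. There is a convex $f:\R^k\to\R$ which, with $A=I$ and $c=0$, satisfies (B1) and has
\[
\cD=\{0\}\times Y,\qquad\lambda(\mu)=[-1,1]\times\{0\}\quad\text{for }\mu\in\cD,
\]
and for which the following holds. Run (\ref{rec}) from any initial point, with any Borel selection of $\partial f$ and with independent standard Gaussian noise. For almost every realization of the epoch lengths, (B2)--(B4) hold and almost surely $\Omega=\cA$.
\end{theorem}
\begin{proof}
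Take the function constructed above. By Lemma~\ref{lem:basic} and Fubini's theorem, it remains to prove that $\cA\subseteq\Omega$ a.s.\ under the joint law of the lengths and the noise.

Since $J_m\le J_m'/m$, Lemma~\ref{lem:impact} shows that stage $m$ contains at least $\delta_0J_m'/2$ impact epochs when $m$ is large. For such an epoch $j$, let $\bar u_j$ be the mean of $u_n$ over $I_j$. On $I_j$ we have $\Psi_m(z_n)\ge\kappa_me_m$. Also $|I_j|b_j=|I_j|h_j\sigma_j\ge\delta_1\tau_m/2$. So
\[
\sum_{n\in I_j}b(n)\Psi_m(z_n)\|u_n-v_m\|\ge\frac{\delta_1\tau_m^2e_m}{2m}\,\|\bar u_j-v_m\| .
\]
By Lemma~\ref{lem:pull} and (\ref{choice2}), some impact epoch $j=j(m)$ of stage $m$ satisfies
\begin{equation}\label{close}
\|\bar u_j-v_m\|\le\frac{4m^3}{\delta_0\delta_1J_m'\tau_m^2e_m}\le\frac4{\delta_0\delta_1m}.
\end{equation}

The sum of $b(n)$ over $W_j$ is $O(\sigma_j)$, so $y_n=y_{N_j}+o(1)$ uniformly on $W_j$. Sum the first equation of (\ref{wrec}) over $I_j$ and divide by $|I_j|a_j$, which is at least $\delta_1/(2\sigma_j)$ and tends to infinity. Since $w_n\to0$ and the noise series converges, we get $\bar u_j=y_{N_j}+o(1)$. With (\ref{close}), this shows that $y_n=v_m+o(1)$ uniformly on $W_{j(m)}$.

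By Lemma~\ref{lem:wall} and (\ref{late}), on the same set of indices $\zeta^j_n$ goes once round the unit circle, up to an error $o(1)$. So $z_n$ comes within $o(1)$ of every point of $[-1,1]$. Finally, $w_n\to0$, $\nu_n\to0$, and every point of $Y$ is a subsequential limit of $\{v_m\}$. Hence $\cA\subseteq\Omega$.
\end{proof}

\noindent\textit{Remark:} The function $f$ depends on $Y$ and on $(a_j,b_j,L_j)$, but not on the realized lengths. Two variables and two constraints suffice for non-convergence: take $k=2$ and $Y=[-1,1]$.

\section{Application: thresholds for the step sizes}\label{sec:app}
We say that step sizes satisfying (B2) are \emph{safe} if $\mu_n$ converges a.s.\ whenever (B1), (B3) and (B4) hold. We first treat step sizes of polynomial order.

\begin{corollary}
Let $1/2<\alpha<\beta\le1$.
\begin{itemize}
\item[(i)] If $3\beta-\alpha>2$, all step sizes in $(0,1]$ with $a(n)\asymp n^{-\alpha}$ and $b(n)\asymp n^{-\beta}$ are safe.
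\item[(ii)] If $3\beta-\alpha<2$, then for every $\delta\in(0,1)$ there are step sizes that satisfy (B2), $n^\alpha a(n)\to1$ and $\limsup_n|n^\beta b(n)-1|\le\delta$, and that are not safe.
\end{itemize}
\end{corollary}
\begin{proof}
In (i), $a(n)\bar\epsilon(n)^{3/2}\asymp n^{-(3\beta-\alpha)/2}$, so (C2) holds.

In (ii), the hypothesis allows us to choose $p$ with $\beta-\alpha<1/p<1-(\alpha+\beta)/2$. Then $p>2$. Set
\[
a_j=j^{-p\alpha},\qquad b_j=(1+(-1)^j\delta)j^{-p\beta},\qquad L_j=\lceil pj^{p-1}/2\rceil .
\]
Conditions (E1) and (E3) are immediate. The upper bound on $1/p$ gives (E2), and the lower bound gives $j\epsilon_j\to\infty$. So Theorem~\ref{thm:main} applies. We have $E\ell_j\sim pj^{p-1}$ and $\operatorname{Var}\ell_j=O(j^{2p-2})$. By Kolmogorov's strong law $N_j\sim j^p$ a.s., which gives the stated asymptotics.
\end{proof}

The sequence $b(n)$ in (ii) is not monotone. Requiring monotonicity moves the threshold, but does not remove it.

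\begin{corollary}
Consider non-increasing step sizes that satisfy (B2) and $\liminf_nna(n)>0$.
\begin{itemize}
\item[(i)] If $\epsilon(n)=O((\log n)^{-\gamma})$ for some $\gamma>1$, they are safe.
\item[(ii)] For each $\gamma\in(0,1)$ there are such step sizes with $\epsilon(n)\asymp(\log n)^{-\gamma}$ that are not safe.
\end{itemize}
\end{corollary}
\begin{proof}
(i) Let $s_n=-\log a(n)=O(\log n)$. Monotonicity gives
\[
(\epsilon(n+1)-\epsilon(n))_+\le\epsilon(n+1)\Big(1-\frac{a(n+1)}{a(n)}\Big)\le C(\log n)^{-\gamma}(s_{n+1}-s_n).
\]
Summation by parts bounds the sum of the right side over $n\ge2$ by $C+C\sum_{n\ge2}n^{-1}(\log n)^{-\gamma}<\infty$. Since $\epsilon(n)>0$, (C1) follows.

(ii) Take $a_j=4^{-\lceil j/2\rceil}$, $b_j=j^{-\gamma}4^{-\lfloor j/2\rfloor}$ and $L_j=3^j$. Both step sizes are non-increasing, and $\epsilon_j$ is alternately $4j^{-\gamma}$ and $j^{-\gamma}$. The hypotheses of Theorem~\ref{thm:main} hold. By Markov's inequality and the Borel--Cantelli lemma, a.s.\ $3^{j-1}\le N_j\le4^j$ for large $j$. Hence $\log n\asymp j$ on epoch $j$, and $na(n)\to\infty$.
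\end{proof}

\section{Conclusions}
Under its assumptions, the limit set in the theorem of Ramaswamy and Bhatnagar cannot be made smaller, even for the Lagrangian recursion of a convex problem with Gaussian noise. Convergence of the multipliers to one point needs a further hypothesis, such as (C1) or (C2). The exponent $3/2$ in (C2) cannot be increased, since any larger exponent would admit some of the step sizes of Corollary~1(ii). We have not settled the critical cases $3\beta-\alpha=2$ and $\gamma=1$, nor the epoch schedules for which $\sum_j\epsilon_j=\infty$ but $j\epsilon_j$ does not tend to infinity.

\end{document}
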